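# The Optimal Teacher-Student Gap of Embedding Distillation for Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval models are often compressed by training a small student to reproduce the embeddings of a large teacher. Kim et al. (2023) justified this with a bound on the teacher-student generalization gap. Their bound has a statistical term of order $n^{-1/2}$ and a teacher error term that does not vanish with the sample size $n$. We determine the worst-case gap up to universal constants, in terms of the student's complexity at each scale and the distribution of the teacher's errors. The additive teacher term disappears, and the integrand of the entropy integral is essentially squared. Parametric students attain the rate $(\log n)/n$ for every teacher, with no explicit dependence on the embedding dimension. Aggregating three students removes the logarithm, and we prove a matching minimax lower bound. The analysis extends to dual-pooled cross-encoder teachers and to document lists of any length.

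## 1 Introduction

Dense models for information retrieval (IR) score a query and a document by the inner product of their embeddings. Large encoders give better scores but are expensive to serve, so they are commonly compressed by *knowledge distillation* (Hinton et al., 2015). EmbedDistill (Kim et al., 2023) trains the student to match the teacher's embeddings as well as its scores.

The main theorem of that work bounds the student's risk minus the teacher's risk by three quantities: the embedding misalignment on the training set, a uniform deviation, and the teacher's own error. The last stays positive even if the student is an exact copy of a Bayes-optimal teacher. This leaves a basic question open:

> *How large can the teacher-student gap be when the embeddings are aligned on the training set?*

Our contributions are as follows.

- We bound the gap with no additive teacher error. The statistical term improves from $\int\sqrt{\text{entropy}/n}$ to $\int \text{entropy}/n$, up to a logarithm, however poor the teacher is (Sec. 3).
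- We show that the bound is optimal up to universal constants, logarithms included. This holds for every nonincreasing complexity profile and every distribution of teacher residuals on $[0,1/2]$ (Sec. 3).
- We show that aggregating three independently trained students removes the logarithm. The resulting rate is minimax optimal among procedures that select each embedding from the student class (Sec. 4.1).
- We treat listwise losses, and give problems on which score-based distillation needs about $k$ times more data than embedding matching, where $k$ is the embedding dimension (Sec. 4.2 and 4.3).

Fast rates are known for distillation with accurate teachers and for scalar regression with exact interpolation. Here the teacher is arbitrary, and the student may match it only approximately. Sec. 5 describes the earlier results and the techniques we take from them.

## 2 Background

Let $\mathcal S_n=\{(q_i,d_i,y_i)\}_{i\in[n]}$ be i.i.d. from $P$, with $y_i\in\{0,1\}$, and let $P_n$ be the empirical measure. Write $x=(q,d)$ and $\eta(x)=P(y=1\mid x)$. A scorer $s$ has risk $R(s)=\mathbb E\,\ell(s(x),y)$, where $\ell(s,y)=\log(1+e^s)-ys$ is the binary cross-entropy. The sigmoid is $\sigma$, and logarithms are natural.

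### 2.1 Teacher and student models

The student is a dual encoder (DE) $s^{f,g}(x)=\langle f(q),g(d)\rangle$ with $f\in\mathcal F$ and $g\in\mathcal G$. Projection layers are included in $f$ and $g$. To avoid measurability questions, we take the classes to be countable.

The teacher $s^{\rm t}(x)=\langle F(x),G(x)\rangle$ is fixed independently of $\mathcal S_n$. For a DE teacher, $F$ depends only on $q$ and $G$ only on $d$. For a cross-encoder with dual pooling, both depend on the pair.

As in Kim et al. (2023), all embeddings lie in $\mathbb R^k$ and have norm at most $K$. Let $B>0$ bound $|s^{f,g}-s^{\rm t}|$ for all students. The choice $B=2K^2$ is always valid.

### 2.2 The existing bound

Put $R_{{\rm Emb},Q}=P_n\|f-F\|$ and $R_{{\rm Emb},D}=P_n\|g-G\|$. Theorem 3.1 of Kim et al. (2023) states that

$$
R(s^{f,g})-R(s^{\rm t})\le \mathcal E_n+2K(R_{{\rm Emb},Q}+R_{{\rm Emb},D})+\Delta+K^2(P+P_n)|\sigma(s^{\rm t})-y|. \tag{1}
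$$

Here $\Delta$ is the teacher's empirical risk minus its population risk, and $\mathcal E_n$ is the uniform deviation of the distillation loss $\ell(s^{f,g},\sigma(s^{\rm t}))$. With $N$ denoting $L_2(P_n)$ covering numbers, their Proposition 3.2 gives

$$
\mathbb E\,\mathcal E_n\le \frac{48K}{\sqrt n}\,\mathbb E\int_0^\infty\sqrt{\log\big(N(u,\mathcal F)N(u,\mathcal G)\big)}\,du. \tag{2}
$$

For a Bayes-optimal teacher, the last term of (1) has mean $4K^2\,\mathbb E[\eta(1-\eta)]$ for every $n$.

## 3 Teacher-student generalization gap: A sharp bound from embedding alignment

Our bound uses three quantities.

**Weighted misalignment.** Measure misalignment in score units:

$$z_f(x)=K\|f(q)-F(x)\|,\qquad z_g(x)=K\|g(d)-G(x)\|.$$

The *teacher residual* is $b=|\sigma(s^{\rm t})-\eta|$. Our upper bounds also hold with the observable choice $b=|\sigma(s^{\rm t})-y|$. Define

$$
\psi_b(z)=\int_0^z\min\{1,b+v/2\}\,dv,\qquad A_n(f,g)=P_n\big[\psi_b(z_f)+\psi_b(z_g)\big].
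$$

Note that $\psi_b(z)\le\min\{z,\;bz+z^2/4\}$.

**Alignment dimension.** Let $\lambda=5/4$. Pairs $x_1,\dots,x_M$ are *$v$-shattered* if, for every $O\subseteq[M]$, some $f\in\mathcal F$ satisfies

$$z_f(x_i)>v\quad(i\in O),\qquad z_f(x_i)\le v/\lambda\quad(i\notin O).$$

Let $D_{\mathcal F}(v)$ be the supremum of such $M$, and define $D_{\mathcal G}$ likewise. A frozen encoder has dimension zero. This is a tolerant, teacher-centered variant of the scaled graph dimension of Attias et al. (2023).

**Statistical term.** With the convention $0\cdot\infty=0$, put

$$
\Lambda(a,m)=\inf_{t\ge0}\{ta+me^{-t}\}=\begin{cases}a\log(em/a),&a\le m,\\ m,&a\ge m,\end{cases}
\qquad \Phi(a)=\Lambda(a,1).
$$

For a profile $D(\cdot)$, define

$$
J_n(D)=\int_0^B\!\!\int_0^1\Lambda\Big(\frac{D(v)}n,\,m(v,r)\Big)\,dr\,dv,\qquad m(v,r)=P(b+v/2>r).
$$

**Theorem 3.1 (Teacher-student generalization gap).** *With probability at least $1-\delta$, every $(f,g)\in\mathcal F\times\mathcal G$ satisfies*

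$$
R(s^{f,g})-R(s^{\rm t})\le 2A_n(f,g)+5.5\Big(J_n(D_{\mathcal F})+J_n(D_{\mathcal G})+\frac{2B\log(1/\delta)}n\Big). \tag{3}
$$

Appendix A gives a more general statement and the proof.

The first term of (3) is at most the alignment term $2K(R_{{\rm Emb},Q}+R_{{\rm Emb},D})$ of (1). The teacher's error now multiplies the misalignment, and for a Bayes-optimal teacher the dependence on misalignment is quadratic. Appendix A also shows that, in expectation, the second term can always be replaced by the right side of (2) with $34$ in place of $48$. Thus the guarantee obtained from (1) and (2) is improved term by term.

The next result shows that $J_n$ is usually of smaller order than (2). Let $\bar N$ be the supremum of $N$ over all finite samples. Let $V(\mathcal F)$ be the supremum, over fixed $u\in\mathbb R^k$, of the pseudo-dimension of the scalar class $\{\langle u,f(\cdot)\rangle:f\in\mathcal F\}$.

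**Proposition 3.2.** *There is a universal constant $C$ such that, for every teacher and every $v>0$,*

$$
D_{\mathcal F}(v)\le\min\big\{8\log\bar N\big(v/(20K),\mathcal F\big),\;C\,V(\mathcal F)\big\}.
$$

*Moreover, with $a_v=\min\{1,D(v)/n\}$ and $\beta^2=\mathbb E\,b^2$,*

$$
J_n(D)\le\int_0^B\min\Big\{\Phi(a_v),\;\frac v2\Phi(a_v)+4\beta\sqrt{a_v}\Big\}\,dv. \tag{4}
$$

So an integrand of the form $\sqrt a$ in (2) becomes $a\log(e/a)$. For example, if $1\le V:=V(\mathcal F)+V(\mathcal G)\le n$, then

$$
R(s^{f,g})-R(s^{\rm t})\le 2A_n(f,g)+O\Big(K^2\,\frac{V\log(en/V)+\log(1/\delta)}n\Big).
$$

A linear head $f(q)=W\phi(q)$ on $p$ fixed features has $pk$ parameters, but $V(\mathcal F)\le p$.

Our second main result shows that $J_n$ is the right quantity. In the lower bounds, a *profile* is any nonincreasing function $D:(0,B)\to\{0,1,\dots,\infty\}$, and $m(v,r)$ is computed from a prescribed residual law $\nu$.

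**Theorem 3.3 (Matching lower bound).** *Fix $n$, $K$, $0<B\le K^2$, a profile $D$, a law $\nu$ on $[0,1/2]$, and $\rho\in[0,B]$. There is a DE problem with $\mathcal G=\{G\}$, residual law $\nu$, and $D_{\mathcal F}\le100D$, for which*

$$
\mathbb E\max_{f:\;z_f=\rho\text{ on }\mathcal S_n}\big[R(s^{f,G})-R(s^{\rm t})\big]\ \ge\ \frac38\max\Big\{\mathbb E\,\psi_b(\rho),\ \frac{J_n(D)}{640}\Big\}.
$$

By the expectation form of Theorem 3.1, the left side is at most $2\,\mathbb E\,\psi_b(\rho)+550J_n(D)$. The two bounds match up to a universal factor.

## 4 Consequences for embedding distillation

### 4.1 Aggregating three students

Theorem 3.3 concerns the worst student that fits the training set. A suitable procedure does better.

Run any training method on three independent samples of size $n$, obtaining $(f_j,g_j)\in\mathcal F\times\mathcal G$ for $j=1,2,3$. For each query, let $\bar f(q)$ be a member of the closest pair among $f_1(q),f_2(q),f_3(q)$, with ties broken by index. Define $\bar g(d)$ likewise. The result is still a DE model, and it does not need the teacher at inference time. Put

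$$
I_n(D)=\int_0^B\!\!\int_0^1\min\Big\{\frac{D(v)}n,\,m(v,r)\Big\}\,dr\,dv.
$$

Call a procedure a *selector* if its output satisfies $\hat f(q)\in\{f(q):f\in\mathcal F\}$ for every $q$. This includes $\bar f$ and every procedure that returns a member of $\mathcal F$. A procedure may use the labels and the teacher's embeddings on its sample.

**Theorem 4.1 (Minimax gap).**

*(a) For every teacher and training method,*

$$\mathbb E\,R(s^{\bar f,\bar g})-R(s^{\rm t})\le211\,\mathbb E A_n(f_1,g_1)+2025\big(I_n(D_{\mathcal F})+I_n(D_{\mathcal G})\big).$$

*(b) Fix $n\ge2$, $0<B\le2K^2$, a profile $D$, and a law $\nu$ on $[0,1]$. There are a class $\mathcal F$ and a family of problems, each with $F\in\mathcal F$, $\mathcal G=\{G\}$, $D_{\mathcal F}\le D$, and residual stochastically dominated by $\nu$, with the following property. Every selector using $n$ examples has expected gap at least $\frac3{128}I_n(D)$ on one of them. If $\nu$ is the point mass at zero, every procedure, selector or not, has expected gap at least $I_n(D)/(48\max\{1,B\})$ on one of them.*

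When the teacher lies in the student class, exact embedding matching gives $A_n=0$. Since $I_{3n}\ge I_n/3$, the minimax gap of selectors on such problems is $\Theta(I_n)$.

The table gives the statistical terms for $K=1$ and an arbitrary teacher, when both classes satisfy $\log\bar N(u)=O(u^{-\alpha})$.

| | Bounds (1) and (2) | Any student | Three students |
|---|---|---|---|
| $0<\alpha<1$ | $n^{-1/2}$ + teacher error | $(\log n)/n$ | $1/n$ |
| $\alpha=1$ | $n^{-1/2}$ + teacher error | $(\log n)^2/n$ | $(\log n)/n$ |
| $1<\alpha<2$ | $n^{-1/2}$ + teacher error | $n^{-1/\alpha}$ | $n^{-1/\alpha}$ |

The last two columns need only $D(v)=O(v^{-\alpha})$, and under that assumption they are optimal in the senses of Theorems 3.3 and 4.1. The rate $n^{-1/\alpha}$ persists for $\alpha\ge2$. For a Bayes-optimal teacher, $\alpha$ is replaced by $\alpha/2$.

### 4.2 Asymmetric students and long document lists

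Suppose that the student inherits the document encoder of a DE teacher. An example now consists of a query, $L$ documents $\mathbf d$, and a probability vector $\mathbf y$. Use the softmax loss $\log\sum_je^{s_j}-\langle\mathbf y,\mathbf s\rangle$ and the residual $b=\frac12\|\mathrm{softmax}(\mathbf s^{\rm t})-\mathbb E[\mathbf y\mid q,\mathbf d]\|_1$.

**Corollary 4.2.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R(s^{f,G})-R(s^{\rm t})\le4A_n(f,G)+11\big(J_n(D_{\mathcal F})+B\log(1/\delta)/n\big).$$

There is no explicit dependence on $L$, so the list may be the whole corpus.

### 4.3 Embeddings versus scores

**Proposition 4.3.** *For all $p,k,n\ge1$, there is a family of problems with $K=k^{1/4}$, $\mathcal G=\{G\}$, and a Bayes-optimal teacher in the student class, such that:*

1. *Every student that matches the teacher's embeddings on $\mathcal S_n$ has expected gap at most $5.5\,\Phi(p/n)$.*
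2. *Every procedure that observes only $\mathcal S_n$, $G$, and the teacher's scores on $\mathcal S_n$ has expected gap at least $\frac1{48}\min\{1,(pk-1)/n\}$ on one of the problems.*

Bound (1) cannot show this advantage. In these problems a student that matches the training scores has gap at most $2\mathcal E_n$. Hence $\mathbb E\,\mathcal E_n$ itself obeys the lower bound in item 2, up to a factor of two.

## 5 Related work

**Theory of distillation.** The closest result is the bound (1)–(2) of Kim et al. (2023), whose setting we adopt. Measuring a teacher by its distance to the Bayes probabilities follows Menon et al. (2021). Dao et al. (2021) obtain fast rates for strongly convex losses and convex student classes. They compare with the best student and incur an additive teacher error. Xie et al. (2026) study optimization benefits of distillation. These works do not characterize the gap in terms of embedding alignment.

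**Fast rates and vector-valued classes.** For Bayes-optimal teachers, our exponents agree up to logarithms with those of optimistic rates for smooth losses (Srebro et al., 2010; Reeve and Kabán, 2020). Our result covers all residual laws and determines the logarithms. Analyses of dual encoders by vector contraction (Maurer, 2016), such as Zhao and Li (2026), sum over embedding coordinates. Proposition 3.2 uses one scalar projection.

**Scale-sensitive dimensions.** Attias et al. (2023) introduced the scaled graph dimension to analyze exact interpolators, using partial concept classes (Alon et al., 2021). See also Aden-Ali et al. (2023) on realizable regression and Alon et al. (2026) on uniform convergence. Our Lemma A.3 is a relative deviation inequality in the tradition of Vapnik and Chervonenkis (1974). Its direct count of realizable labelings is close to the argument of Høgsgaard (2026) for voting classifiers. We use the lemma as a tool, and prove it because we need a localized exponential-moment form.

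**Aggregation and lower bounds.** The second-moment argument for Theorem 4.1(a) adapts the majority-of-three analysis of Aden-Ali et al. (2024). Høgsgaard et al. (2026) study optimal aggregation of interpolators in scalar realizable regression. We allow vector outputs and inexact fits, and control all scales together. The closest-pair rule is a case of metric median selection (see Hsu and Sabato, 2016).

Our minimax lower bounds use the unseen-mass method of Ehrenfeucht et al. (1989). That consistent classifiers can lose a logarithm is classical (see Auer and Ortner, 2007). Theorem 3.3 requires one student to lose the correct logarithm at every scale and residual level, which we arrange with a tree construction.

## 6 Conclusion

The worst-case statistical cost of embedding alignment is $\Theta(J_n)$ for an arbitrary aligned student and $\Theta(I_n)$ for the best selector. An inaccurate teacher makes misalignment more costly, but it creates no error floor relative to that teacher.

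**Limitations.** The lower bounds are worst-case over classes with a given profile, and a particular architecture may do better. As in (2), the teacher must be independent of the distillation sample. The listwise result assumes an inherited document encoder. Aggregation triples the encoding cost, and we have not optimized its constants.

## A Deferred details and proofs for Section 3

**Notation.** We write $\iint$ for $\int_0^B\int_0^1\cdot\,dr\,dv$ and set $\Omega_{v,r}=\{b+v/2>r\}$. The function $\psi_b$ is convex and nondecreasing, and

$$
\psi_b(\min\{B,z\})=\iint\mathbf 1[z>v]\,\mathbf 1_{\Omega_{v,r}},\qquad \psi_b(cz)\le c^2\psi_b(z)\quad(c\ge1). \tag{5}
$$

The function $\Lambda$ is nondecreasing in both arguments. It satisfies $\Lambda(ca,m)\le c\Lambda(a,m)$ for $c\ge1$, and $\Phi(a)\le2\sqrt a$. Also,

$$
\sum_{j\le D}\binom njm^j\le\inf_{t\ge0}e^{tD}(1+me^{-t})^n\le e^{n\Lambda(D/n,m)}. \tag{6}
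$$

We use the Sauer–Shelah lemma in the form of Pajor (1985): a family $\mathcal T$ of subsets of a finite set shatters at least $|\mathcal T|$ sets. By (6), a class of VC dimension at most $D$ therefore has at most $e^{M\Phi(D/M)}$ traces on $M$ points.

**Theorem A.1 (General statement of Theorem 3.1).** *Define the alignment dimensions using any $\lambda>1$. Put $c_\lambda=1/\log(2-1/\lambda)$ and*

$$Z=\sup_{f,g}\big\{R(s^{f,g})-R(s^{\rm t})-\lambda^3A_n(f,g)\big\},\qquad J=J_n(D_{\mathcal F})+J_n(D_{\mathcal G}).$$

*Then $Z\le c_\lambda(J+2B\log(1/\delta)/n)$ with probability at least $1-\delta$, and*

$$
\mathbb EZ\le\min\Big\{c_\lambda J,\ \frac{34K}{\sqrt n}\,\mathbb E\int_0^\infty\sqrt{\log\big(N(u,\mathcal F)N(u,\mathcal G)\big)}\,du\Big\}.
$$

For $\lambda=5/4$ we have $\lambda^3<2$ and $c_\lambda<5.5$, which gives Theorem 3.1.

*Proof.* For $\mathcal H\in\{\mathcal F,\mathcal G\}$, define

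$$Y_{\mathcal H}(v,r)=\sup_{h\in\mathcal H}\big\{P(z_h>v,\Omega_{v,r})-\lambda P_n(\lambda z_h>v,\Omega_{v,r})\big\}.$$

Then

$$
\begin{aligned}
R(s^{f,g})-R(s^{\rm t})
&\overset{(a)}\le\sum_{h\in\{f,g\}}\iint P(z_h>v,\Omega_{v,r})\\
&\overset{(b)}\le\sum_{h\in\{f,g\}}\lambda P_n\psi_b(\lambda z_h)+\iint(Y_{\mathcal F}+Y_{\mathcal G})\\
&\overset{(c)}\le\lambda^3A_n(f,g)+\iint(Y_{\mathcal F}+Y_{\mathcal G}).
\end{aligned}
$$

Step (a) uses Lemma A.2 and the identity in (5). Step (b) uses the definition of $Y_{\mathcal H}$ and the same identity. Step (c) uses the inequality in (5).

It follows that $Z\le c_\lambda(J+2BW/n)$, where

$$
W=\frac1{2B}\sum_{\mathcal H}\iint n\Big[\frac{Y_{\mathcal H}(v,r)}{c_\lambda}-\Lambda\Big(\frac{D_{\mathcal H}(v)}n,m(v,r)\Big)\Big].
$$

This is an average with respect to a probability measure on $(\mathcal H,v,r)$. By Lemma A.3, the exponential of each averaged variable has mean at most one. Jensen's inequality gives $\mathbb Ee^W\le1$. Hence $\mathbb EW\le0$ and $\Pr(W>\log(1/\delta))\le\delta$, proving both bounds involving $J$.

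For the remaining bound, Lemma A.2 gives $Z\le\sum_{\mathcal H}\sup_{h\in\mathcal H}(P-P_n)\psi_b(z_h)$. At each example, $\psi_b(z_h)$ is a $K$-Lipschitz function of the student embedding. Symmetrization and Dudley's inequality, $\mathrm{Rad}_n\le12n^{-1/2}\int_0^\infty\sqrt{\log N(u)}\,du$, bound the mean of each supremum by $24Kn^{-1/2}\,\mathbb E\int_0^\infty\sqrt{\log N(u,\mathcal H)}\,du$. Now use $\sqrt a+\sqrt{a'}\le\sqrt{2(a+a')}$ and $24\sqrt2<34$. ∎

### A.1 Bounding the gap by population misalignment

**Lemma A.2.** *Every student satisfies*

$$R(s^{f,g})-R(s^{\rm t})\le P\psi_b(\min\{B,z_f\})+P\psi_b(\min\{B,z_g\}).$$

*Proof.* Let $\omega=|s^{f,g}-s^{\rm t}|$. Since $s^{f,g}-s^{\rm t}=\langle f-F,g\rangle+\langle F,g-G\rangle$,

$$\omega\le\min\{B,z_f+z_g\}\le\min\{B,z_f\}+\min\{B,z_g\}.$$

The loss is affine in the label, so the risk is unchanged if $y$ is replaced by $\eta$. Let $\tilde y$ be $\eta$ or $y$, according to the choice of residual. We have $\partial_s\ell(s,\tilde y)=\sigma(s)-\tilde y$, whose absolute value is at most $\min\{1,b+|s-s^{\rm t}|/4\}$. Therefore

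$$\ell(s^{f,g},\tilde y)-\ell(s^{\rm t},\tilde y)\le\int_0^\omega\min\{1,b+v/4\}\,dv=2\psi_b(\omega/2).$$

Apply monotonicity and convexity of $\psi_b$, and take expectations. ∎

### A.2 Deviation at one scale and one residual level

**Lemma A.3.** *Fix $v>0$ and a set $\Omega$ of examples with $P(\Omega)=m$. Put*

$$Y=\sup_{f\in\mathcal F}\{P(z_f>v,\Omega)-\lambda P_n(\lambda z_f>v,\Omega)\}.$$

*Then $\mathbb Ee^{nY/c_\lambda}\le e^{n\Lambda(D_{\mathcal F}(v)/n,m)}$. In particular, $\mathbb EY\le c_\lambda\Lambda(D_{\mathcal F}(v)/n,m)$. The same holds for $\mathcal G$.*

*Proof.* Denote the examples by $w_1,\dots,w_n$. Set

$$E_f=\{z_f>v\}\cap\Omega,\quad E_f^+=\{\lambda z_f>v\}\cap\Omega,\quad p_f=P(E_f),\quad\chi_{f,i}=\mathbf 1[w_i\in E_f^+].$$

Let $\theta=1-1/\lambda$, so that $e^{1/c_\lambda}=1+\theta$. Bernoulli's inequalities give $(1+\theta)^{p_f}\le1+\theta p_f$ and $(1+\theta)^{-\lambda}\le(1+\lambda\theta)^{-1}=1-\theta$. Thus

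$$e^{(p_f-\lambda\chi_{f,i})/c_\lambda}\le(1+\theta p_f)(1-\theta\chi_{f,i})\le(1-\theta)+\theta(1-\chi_{f,i})+\theta p_f.$$

Multiply over $i$ and expand. With $\pi_U=\theta^{|U|}(1-\theta)^{n-|U|}$,

$$
e^{nY/c_\lambda}\le\sum_{U\subseteq[n]}\pi_U\sum_{O\subseteq U}\ \sup_f\ p_f^{|O|}\prod_{i\in U\setminus O}(1-\chi_{f,i}). \tag{7}
$$

Say that $f$ *realizes* $O$ in $U$ if $w_i\in E_f$ for $i\in O$ and $w_i\notin E_f^+$ for $i\in U\setminus O$. Let $\mathcal T_U$ be the family of sets realized by some $f$.

The expression under the supremum in (7) is the conditional probability, given the sample, that $f$ realizes $O$ after the examples indexed by $O$ are independently redrawn. The supremum is at most the conditional probability that some $f$ does so. The redrawn sample has the original law, so the mean of the supremum is at most $\Pr(O\in\mathcal T_U)$. Consequently,

$$\mathbb Ee^{nY/c_\lambda}\le\sum_U\pi_U\,\mathbb E|\mathcal T_U|.$$

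If $\mathcal T_U$ shatters $T\subseteq U$, then $w_i\in\Omega$ for all $i\in T$. For these examples, $w_i\notin E_f^+$ means $z_f(x_i)\le v/\lambda$. The pairs indexed by $T$ are therefore $v$-shattered, and $|T|\le D_{\mathcal F}(v)$. Pajor's lemma gives

$$\mathbb E|\mathcal T_U|\le\sum_{j\le D_{\mathcal F}(v)}\binom njm^j.$$

Conclude using (6) and $\sum_U\pi_U=1$. The bound on $\mathbb EY$ follows from Jensen's inequality. ∎

From now on, $\lambda=5/4$.

### A.3 Bounding the statistical term

*Proof of Proposition 3.2.* Let $x_1,\dots,x_M$ be $v$-shattered, with witnesses $f_O$.

*Covering numbers.* For $i\in O\triangle O'$ we have $\|f_O(q_i)-f_{O'}(q_i)\|>v/(5K)$. Two witnesses in the same empirical $L_2$ ball of radius $v/(20K)$ therefore satisfy $|O\triangle O'|\le M/4$. By Hoeffding's inequality, such a ball contains at most $2^Me^{-M/8}$ witnesses. Hence $\bar N(v/(20K),\mathcal F)\ge e^{M/8}$.

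*Scalar projections.* Let $\gamma\sim\mathcal N(0,I_k)$. Independently, let $\varepsilon$ be uniform on $\{\pm1\}^M$, and put $O=\{i:\varepsilon_i=1\}$. Define

$$\zeta_i(f)=\mathbf 1[K\langle\gamma,f(q_i)-F(x_i)\rangle>v].$$

Given $\varepsilon$, the mean of $\zeta_i(f_O)$ is at least $\Pr(\mathcal N(0,1)>1)$ if $\varepsilon_i=1$, and at most $\Pr(\mathcal N(0,1)>5/4)$ otherwise. Let $\kappa>0$ be the difference of these two constants. Then $\mathbb E\sum_i\varepsilon_i\zeta_i(f_O)\ge\kappa M/2$.

For fixed $\gamma$, the set $\mathcal Z$ of binary vectors $\zeta(f)$ has VC dimension at most $V=V(\mathcal F)$, by the definition of pseudo-dimension. The sub-Gaussian maximal inequality gives

$$\mathbb E_\varepsilon\max_{\zeta\in\mathcal Z}\langle\varepsilon,\zeta\rangle\le\sqrt{2M\log|\mathcal Z|}\le M\sqrt{2\Phi(V/M)}\le2M(V/M)^{1/4}.$$

Comparing the two estimates yields $M\le(4/\kappa)^4V$.

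*Inequality (4).* Since $m(v,r)\le1$, we may replace $D(v)/n$ by $a_v$, and the inner integral in $J_n$ is at most $\Phi(a_v)$. For the other estimate, the range $r\le v/2$ contributes at most $(v/2)\Phi(a_v)$. By Markov's inequality for $b^2$, the remaining range contributes at most

$$\int_0^\infty\Lambda(a_v,\beta^2/u^2)\,du=3\beta\sqrt{a_v}+\beta\sqrt{a_v},$$

where we split the integral at $u=\beta/\sqrt{a_v}$. ∎

The rates in Sec. 4.1 follow by splitting $\int\Phi(v^{-\alpha}/n)\,dv$ and $\int\min\{1,v^{-\alpha}/n\}\,dv$ at $v=n^{-1/\alpha}$. When $b\equiv0$, both integrands gain a factor $v/2$, and the substitution $u=v^2$ replaces $\alpha$ by $\alpha/2$.

### A.4 The matching lower bound

Let $b^*$ be a nonincreasing function on $[0,1)$ whose value at a uniform point has law $\nu$. Then $\{q:b^*(q)+v/2>r\}$ is an initial interval of length $m(v,r)$. For $j\in[n]$, put

$$v_j=\sup\{v\in(0,B):D(v)\ge j\},\qquad\sup\emptyset=0.$$

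Since $D$ is nonincreasing, $v_j>v$ implies $D(v)\ge j$. The converse holds except at finitely many $v$. We write $|C|$ for the length of $C\subseteq[0,1)$.

*Proof of Theorem 3.3.* Take $k=1$, a uniform query $q\in[0,1)$, and a single document. Set $F\equiv0$, $G\equiv K$, and $\eta(q)=1/2-b^*(q)$. The residual is $b^*$. With the families $\mathcal C_h$ of Lemma A.4 below, let $\mathcal F$ consist of the functions

$$
f=\frac1K\max\Big\{\rho,\ \max_{l\ge0:\,2^l\le n}v_{2^l}\mathbf 1_{C_l}\Big\},\qquad C_l\in\mathcal C_{2^l}.
$$

These satisfy $|f|\le K$ and $s^{f,G}=z_f\in[0,B]$.

*Dimension.* For $v<\rho$, no pair is $v$-shattered. For $v\ge\rho$, the set $\{z_f>v\}$ is the union of the $C_l$ with $v_{2^l}>v$, and each such $l$ has $2^l\le D(v)$. If $M$ points are $v$-shattered, counting traces of these unions gives

$$M\log2\le\sum_{l:\,2^l\le D(v)}M\Phi(2^l/M)\le\frac{2\sqrt{MD(v)}}{1-2^{-1/2}}.$$

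Hence $M\le100D(v)$.

*Gap.* Since $\tanh u\ge\frac34\min\{1,u\}$, every $s\ge0$ satisfies

$$\ell(s,\eta)-\ell(0,\eta)=\int_0^s\Big(b^*+\frac12\tanh\frac v2\Big)dv\ge\frac38\psi_{b^*}(s).$$

Let $\hat f$ be built from the random sets $\hat C_l\in\mathcal C_{2^l}$ supplied by Lemma A.4. Then $z_{\hat f}=\rho$ on the sample. Also $z_{\hat f}\ge\rho$ everywhere, so its gap is at least $\frac38\mathbb E\psi_b(\rho)$.

For almost every $v$ with $D(v)\ge1$, the set $\{z_{\hat f}>v\}$ contains $\hat C_l$, where $l$ is the largest index with $2^l\le\min\{D(v),n\}$. Thus

$$\mathbb E\,P(z_{\hat f}>v,\Omega_{v,r})\ge\frac{\Lambda(2^l/n,m(v,r))}{320}\ge\frac{\Lambda(D(v)/n,m(v,r))}{640}.$$

Integrating and using (5), the expected gap of $\hat f$ is at least $\frac38J_n(D)/640$. The maximum in the theorem is at least the gap of $\hat f$. ∎

**Lemma A.4.** *Let $1\le h\le n$ be integers and let $q_1,\dots,q_n$ be i.i.d. uniform on $[0,1)$. There is a finite family $\mathcal C_h$ of subsets of $[0,1)$, of VC dimension at most $h$, with the following property. Using the sample and auxiliary randomness, one can choose $\hat C\in\mathcal C_h$ that contains no sample point and satisfies*

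$$\mathbb E\,|\hat C\cap[0,m)|\ge\Lambda(h/n,m)/320\qquad\text{for all }m\in[0,1].$$

*Proof.* Put $a=h/n$.

*The family.* Take $h$ rooted trees in which each node of depth $j-1$ has $2^{2^j}$ children. Each tree has $2^{2^{j+1}-2}$ nodes of depth $j$. Give each node of depth $j$ an interval of length $2^j/(32n)$, and place these intervals consecutively from zero in order of depth. The intervals of depth at most $j$ fill $[0,m_j)$. The total length at least doubles from one depth to the next, so

$$m_j\le2h\cdot2^{2^{j+1}-2}\cdot\frac{2^j}{32n}\le a\,2^{3\cdot2^j-7}. \tag{8}$$

Keep the depths with $m_j\le1$. These include depth zero, since $m_0=a/32$. A member of $\mathcal C_h$ is obtained by choosing in each tree either nothing or one root-to-leaf path, and taking the union of the chosen intervals.

Two points in the same tree cannot be shattered. If their nodes are equal or one is an ancestor of the other, membership of one point forces membership of the other. Otherwise no path contains both. So the VC dimension is at most $h$.

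*The random set.* Extend the sample to an infinite i.i.d. sequence and draw an independent $N\sim\mathrm{Poisson}(4n)$. Call a node *empty* if its interval misses $q_1,\dots,q_N$. Nodes are empty independently, with probability $e^{-2^j/8}$ at depth $j$.

In each tree, start at the root if it is empty, and repeatedly move to the first empty child. This fails to produce an empty root-to-leaf path with probability at most

$$
1-e^{-1/8}+\sum_{j\ge1}\exp\big(-(4e^{-1/4})^{2^{j-1}}\big)\le\frac18+\sum_{j\ge1}e^{-3j}<0.18.
$$

Moreover, $\Pr(N<n)\le4^n\,\mathbb E4^{-N}=(4e^{-3})^n<0.2$. Let $\hat C$ be the union of the successful paths if $N\ge n$, and the empty set otherwise. It avoids the sample, and each tree contributes a full path with probability at least $1/2$.

*Its length.* If $m<m_0$, every point of $[0,m)$ lies in a root interval. The expected length is then at least $m/2\ge\Lambda(a,m)/2$.

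Otherwise choose $j$ with $m_j\le m<m_{j+1}$. Depth $j$ is kept, and it contributes expected length at least $\frac h2\cdot\frac{2^j}{32n}=a2^j/64$. Taking $t=6\cdot2^j\log2$ in the definition of $\Lambda$ and applying (8) to $m_{j+1}$ gives

$$\Lambda(a,m)\le a(6\cdot2^j\log2+2^{-7})\le5a2^j.$$

The claim follows. ∎

## B Deferred details and proofs for Section 4

### B.1 Upper bound for three students

*Proof of Theorem 4.1(a).* Let $\tilde z$ be the pointwise median of $z_{f_1},z_{f_2},z_{f_3}$. Two of the three embeddings lie within $\tilde z/K$ of $F(x)$. The closest pair is at distance at most $2\tilde z/K$ and contains one of these two. Hence $z_{\bar f}\le3\tilde z$, and (5) gives

$$P\psi_b(\min\{B,z_{\bar f}\})\le9\iint P(\tilde z>v,\Omega_{v,r}). \tag{9}$$

Fix $v$ and $r$. Write $\Omega=\Omega_{v,r}$, $a=D_{\mathcal F}(v)/n$, and

$$p(x)=\Pr(z_{f_1}(x)>v),\qquad\epsilon(v,r)=\mathbb E\,P_n(\lambda z_{f_1}>v,\Omega),$$

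where the randomness is that of the first training run and $P_n$ refers to its sample. By independence of the runs, $\mathbb EP(\tilde z>v,\Omega)\le3P(p^2\mathbf 1_\Omega)$.

For $u\in(0,1)$, the set $\Omega\cap\{p>u\}$ is deterministic. Let $\mu_u$ be its probability. Apply Lemma A.3 to this set, and take $t=\log(11/u)$ in the definition of $\Lambda$:

$$
u\mu_u\le\mathbb EP(z_{f_1}>v,\Omega,p>u)\le\lambda\epsilon+5.5\Lambda(a,\mu_u)\le\lambda\epsilon+5.5a\log\frac{11}u+\frac{u\mu_u}2.
$$

Rearranging and integrating,

$$P(p^2\mathbf 1_\Omega)=\int_0^12u\mu_u\,du\le4\lambda\epsilon+22(1+\log11)a\le4\lambda\epsilon+75a.$$

We also have $P(\tilde z>v,\Omega)\le m(v,r)$. Together these give

$$\mathbb EP(\tilde z>v,\Omega)\le12\lambda\epsilon+225\min\{a,m(v,r)\}.$$

By (5), $\iint\epsilon\le\lambda^2\,\mathbb EP_n\psi_b(z_{f_1})$. So the right side of (9) has mean at most $108\lambda^3\,\mathbb EP_n\psi_b(z_{f_1})+2025I_n(D_{\mathcal F})$, and $108\lambda^3<211$. The same argument applies to $\bar g$. At each pair $x$, the model $(\bar f,\bar g)$ agrees with a member of $\mathcal F\times\mathcal G$. The pointwise proof of Lemma A.2 therefore applies to it, and the result follows. ∎

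### B.2 Minimax lower bound

We first record the cost of an unknown sign. Suppose that the teacher's score at a pair is $\xi t$, where $t\ge0$ and $\xi$ is a uniform sign, and that $\eta=\sigma(\xi t)$. A score $s$ independent of $\xi$ has average loss $\ell(s,1/2)\ge\log2$. Its average excess over the teacher is thus at least

$$\log2-\ell(t,\sigma(t))=\int_0^tu\,\sigma'(u)\,du\ge\frac{\min\{1,t\}^2}{12}, \tag{10}$$

because $\sigma'\ge1/6$ on $[0,1]$.

*Proof of Theorem 4.1(b).* Use $b^*$ and $v_j$ from Appendix A.4. Take $k=1$, a uniform query in $[0,1)$, and one document with $G=K$. For $\xi\in\{\pm1\}^n$ and $q$ in the cell $[(j-1)/n,j/n)$, set

$$F_\xi(q)=\frac{\xi_jv_j}{2K},\qquad\eta_\xi(q)=\frac12+\frac{\xi_j}2\min\Big\{1,\tanh\frac{v_j}4+2b^*(q)\Big\}.$$

Let $\mathcal F=\{F_\xi\}_\xi$. Problem $\xi$ has teacher $F_\xi$ and label law $\eta_\xi$, and its residual is at most $b^*$. On cell $j$, each $z_f$ is constant and equal to $0$ or $v_j$. Therefore $D_{\mathcal F}(v)\le\#\{j:v_j>v\}\le D(v)$.

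On cell $j$ a selector outputs one of the scores $\pm v_j/2$. The correct sign has zero excess loss. Since $\ell(-t,\eta)-\ell(t,\eta)=(2\eta-1)t$, the wrong sign has excess loss

$$\frac{v_j}2\min\Big\{1,\tanh\frac{v_j}4+2b^*(q)\Big\}\ge\frac{3v_j}{16}\min\Big\{1,b^*(q)+\frac{v_j}2\Big\}\ge\frac3{16}\psi_{b^*(q)}(v_j).$$

Draw $\xi$ uniformly. A cell contains no training query with probability $(1-1/n)^n\ge1/4$. On that event $\xi_j$ is independent of the procedure's output, so the sign is wrong with probability $1/2$. The average gap is therefore at least $\frac3{128}$ times

$$\sum_{j=1}^n\int_{(j-1)/n}^{j/n}\psi_{b^*(q)}(v_j)\,dq=I_n(D).$$

To verify this equality, apply (5). For almost every $v$, the cells with $v_j>v$ form an initial interval of length $\min\{1,D(v)/n\}$. The set $\{b^*+v/2>r\}$ is an initial interval of length $m(v,r)$, so the intersection has length $\min\{D(v)/n,m(v,r)\}$.

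If $b^*\equiv0$, the teacher is Bayes optimal, and every score has nonnegative excess loss. On an unobserved cell, (10) gives average excess at least

$$\frac{\min\{1,v_j/2\}^2}{12}\ge\frac{\psi_0(v_j)}{12\max\{1,B\}}.$$

Summing as before bounds the average gap of any procedure below by $I_n(D)/(48\max\{1,B\})$. In both cases, some $\xi$ has expected gap at least the average. ∎

### B.3 Listwise losses

*Proof of Corollary 4.2.* Fix a query and its list. Put $\mathbf u=\mathbf s^{f,G}-\mathbf s^{\rm t}$ and $\omega=\max_ju_j-\min_ju_j$, so that $\omega\le2\min\{B,z_f\}$. Let $\varphi(\tau)$ be the conditional expected loss at $\mathbf s^{\rm t}+\tau\mathbf u$, and let $\mathbf p_\tau$ be the softmax of this vector. Then

$$\varphi'(\tau)=\langle\mathbf p_\tau-\mathbb E[\mathbf y\mid q,\mathbf d],\mathbf u\rangle\le\omega,\qquad\varphi'(0)\le b\omega,\qquad\varphi''(\tau)=\mathrm{Var}_{j\sim\mathbf p_\tau}(u_j)\le\frac{\omega^2}4.$$

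It follows that

$$\varphi(1)-\varphi(0)\le\int_0^1\omega\min\{1,b+\tau\omega/4\}\,d\tau=2\psi_b(\omega/2)\le2\psi_b(\min\{B,z_f\}).$$

Lemma A.3 applies unchanged to list-valued examples, since $z_f$ depends only on the query. Repeat the proof of Theorem A.1 with the single class $\mathcal F$, normalizing $W$ by $B$ instead of $2B$, and multiply the resulting bound by two. ∎

### B.4 Separation from score-based distillation

*Proof of Proposition 4.3.* Take queries $i\in[p]$ and documents $j\in[k]$, with $G(j)=Ke_j$. Let

$$\mathcal F=\{i\mapsto We_i/K:\ W\in\{\pm1\}^{k\times p}\}.$$

All embeddings have norm $K=k^{1/4}$, and the score of $(i,j)$ is $W_{ji}$. The teacher is any member of this class, with $\eta=\sigma(s^{\rm t})$. Give probability $1/(2n)$ to each of $M=\min\{pk-1,n\}$ pairs, and put the remaining mass on one further pair.

Here $b\equiv0$ and $B=2$. Since there are only $p$ queries, $D_{\mathcal F}\le p$. Hence $J_n(D_{\mathcal F})\le\Phi(p/n)\int_0^2(v/2)\,dv=\Phi(p/n)$, and item 1 follows from Theorem A.1.

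For item 2, draw the teacher's signs independently and uniformly. Each of the $M$ pairs is unobserved with probability $(1-1/(2n))^n\ge1/2$. On that event its sign is independent of everything the procedure sees, and (10) gives average excess loss at least $1/12$. Excess loss is nonnegative in all other cases. The average gap is therefore at least $M\cdot\frac1{2n}\cdot\frac12\cdot\frac1{12}=\frac M{48n}$, and some teacher attains at least this value. ∎
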